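# Exact Elimination of Intervals from Probability Trees Can Require Exponential Size

Claude

*Autonomous unpublished manuscript*

A tree whose branches carry probability intervals (a *pcc-tree*) represents a polytope of distributions. The same polytope can always be represented by a tree of depth two that uses only exact probabilities and the vacuous interval $[0,1]$. We ask how much shorter the other intervals can make an exact representation, and show that the saving can be exponential. Consider a chain of $n$ binary nodes whose continuation intervals have positive endpoints, with all $2^n$ endpoint products distinct. We prove that every pcc-tree for its polytope has either $2^{\Omega(n)}$ leaves or a path with $\Omega(n)$ nodes that are neither precise nor vacuous. In particular pcc-trees, unlike arithmetic formulas, cannot in general be balanced at subexponential cost. Rational endpoints with $O(\log n)$ bits suffice. For every binary pcc-tree whose $N$ leaves carry distinct states, we determine the logarithm of the cost of eliminating its intervals to within a factor $O(\log^2 N)$. We also exhibit a single operator on $n$ states whose elimination costs $n^{\Theta(\log n)}$.

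**Keywords:** Imprecise probabilities, pcc-trees, succinctness, formula balancing, Minkowski sums.

## 1. INTRODUCTION

Trees are a common way to describe sets of probability distributions. They arise in the projection of abstract probabilistic plans and in interval Bayesian networks [8], and they underlie the theory of imprecise stochastic processes [4]. Imprecision can enter such a tree in two ways. One is to label the branches with probability intervals. The other is to use only chance nodes with known probabilities and choice nodes about which nothing is known. The second is the language of decision trees and of programming languages for imprecise probability [13].

Ha, Doan, Vu and Haddawy [8] studied trees of the first kind under the name *pcc-trees*. They proved that these trees represent exactly the polytopes of distributions, and observed that listing the vertices gives a depth-two tree of the second kind for any polytope. Thus neither intervals nor depth enlarge the class of representable sets. Vertex listing is expensive, however, and so is the usual translation that replaces each interval node by a choice among its extreme distributions (compare [3]), since in a tree it copies everything below the node. Could a better translation avoid this cost?

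There is some reason to hope so. Brent's method [2] balances any arithmetic formula at polynomial cost, and it applies to trees of chance and choice nodes. We will also see that binary pcc-trees over a fixed finite set of intervals can be balanced, and their intervals removed, at quasi-polynomial cost.

We show that in general the exponential cost is unavoidable. The example is a process that stops at step $t=1,\dots,n$ with some probability in $[0,1/p_t]$, where $p_t$ is the $t$th prime. Its pcc-tree has $2n+1$ nodes. Suppose that a tree represents exactly the same set, has $L$ leaves, and has at most $D$ nodes on any path that are neither chance nor choice nodes. We prove that
$$D+\log L\ \ge\ cn$$
for an absolute constant $c>0$. The competing tree may use arbitrary real intervals and arbitrary fan-out. To our knowledge, no exponential lower bound was known either for removing the intervals from a pcc-tree or for balancing it. The existing methods based on extension complexity [9], circuit decompositions [10] and planar projections [12] give only linear bounds on this example.

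Section 2 collects the facts we need about pcc-trees, and Section 3 states the main theorem. In Section 4 we define a complexity measure on polytopes. In Section 5 we bound the growth of this measure at a single node and deduce the theorem. Section 6 shows that the cost of eliminating intervals from a binary tree with distinct leaves is governed by the multiplicative relations among its endpoints, and then treats a single node of large fan-out. Section 7 compares the argument with earlier lower bounds.

## 2. PCC-TREES AND INTERVAL DEPTH

Logarithms are to base 2. We begin with the operator of [8].

**Definition 2.1.** Let $\Lambda_i=[\alpha_i,\beta_i]\subseteq[0,1]$ for $i=1,\dots,k$. Their *weight polytope* is $W=\{\lambda:\lambda_i\in\Lambda_i,\ \sum_i\lambda_i=1\}$, which we always assume nonempty. The *cc-operator* defined by these intervals maps polytopes $A_1,\dots,A_k$ to their *cc-combination*
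$$\Big\{\sum_i\lambda_ix_i:\ \lambda\in W,\ x_i\in A_i\Big\}.$$

This set is again a polytope [8, Theorem 6.1]. In this paper a *cc-tree* is a rooted tree with a point at each leaf and an interval on each branch. It represents the polytope obtained by applying the cc-operators from the leaves upward. It is a *pcc-tree* if the leaves carry states, that is, vertices of the probability simplex. We often use the same letter for a tree and its polytope.

**Definition 2.2.** An internal node is *precise* if all intervals on its branches are single points, and *vacuous* if they all equal $[0,1]$. Any other internal node is an *interval node*. We write $L(T)$ for the number of leaves of $T$. The *interval depth* $D(T)$ is the largest number of interval nodes on a root-to-leaf path. The tree is *interval-free* if $D(T)=0$.

A precise node forms a weighted Minkowski sum, and a vacuous node forms the convex hull of a union. We use four elementary facts.

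**Fact 1.** A *selection* chooses a vertex of the weight polytope at each internal node, and so produces one point. A cc-tree represents the convex hull of the points produced by its selections. This follows by optimizing a linear function from the leaves upward.

**Fact 2.** Let $\varphi$ be an affine function and let $y_i=\min_{A_i}\varphi$. A point $\sum\lambda_ix_i$ minimizes $\varphi$ over the cc-combination exactly when $\lambda$ minimizes $\sum\lambda_iy_i$ over $W$ and $\varphi(x_i)=y_i$ for all $i$ with $\lambda_i>0$. By linear programming duality, there is a *threshold* $\theta$ such that $\lambda\in W$ is a minimizer if and only if
$$\lambda_i=\beta_i\ \text{ whenever } y_i<\theta,\qquad \lambda_i=\alpha_i\ \text{ whenever } y_i>\theta .$$

**Fact 3.** Every affine image and every nonempty face of the polytope of $T$ has a cc-tree with at most $L(T)$ leaves and interval depth at most $D(T)$. For an image, map the leaves. For a face, apply Fact 2 recursively. Precise nodes keep their weights, vacuous nodes lose their non-optimal children, and at interval nodes some intervals shrink to an endpoint.

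**Fact 4.** Let $G$ be a subtree of $T$ all of whose proper ancestors are precise or vacuous. Then
$$T=\operatorname{conv}\big((wG+(1-w)U)\cup V\big)$$
for some $w\in[0,1]$ and cc-trees $U,V$, each with at most $L(T)-L(G)$ leaves and interval depth at most $D(T)$. Here $U$ is absent if $w=1$, and $V$ may be absent.

Fact 4 is the basic step of Brent [2]. To verify it, start at $G$ with $w=1$ and move upward. A vacuous parent adds its other children to $V$ by a convex hull. A precise parent maps a set $Y$ to $\kappa Y+(1-\kappa)R$, where $R$ is a precise mixture of its other children, and this map distributes over the convex hull. Each subtree hanging off the path is used at most once in $U$ and at most once in $V$.

## 3. CHAINS

**Definition 3.1.** Let $0<l_t<u_t\le1$ for $t=1,\dots,n$. The *chain* with these endpoints has internal nodes $v_1,\dots,v_n$ and states $s_1,\dots,s_{n+1}$. Node $v_t$ has a branch $[1-u_t,1-l_t]$ to $s_t$ and a branch $[l_t,u_t]$ to $v_{t+1}$, where $v_{n+1}=s_{n+1}$. The chain has *distinct products* if the $2^n$ ways of choosing one of $l_t,u_t$ for every $t$ give $2^n$ different products.

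We describe a distribution $P$ by the survival probabilities $r_t=P(\{s_{t+1},\dots,s_{n+1}\})$, with $r_0=1$. In these affine coordinates the chain represents
$$K=\{r\in\mathbb R^n:\ l_tr_{t-1}\le r_t\le u_tr_{t-1}\text{ for } t=1,\dots,n\}.$$

**Example 3.2.** Take $u_t=1$ and $l_t=1-1/p_t$, where $p_t$ is the $t$th prime. These endpoints have $O(\log n)$ bits. The products are distinct: after common factors of two products are cancelled, the largest remaining $p_t$ divides exactly one denominator and no numerator.

**Theorem 3.3.** There is an absolute constant $c>0$ with the following property. If $K$ is the polytope of a chain of length $n$ with distinct products, then every cc-tree $T$ representing $K$ satisfies
$$D(T)+\log L(T)\ge cn .$$

The proof occupies the next two sections. We first record its consequences.

**Corollary 3.4.** Let $K$ be as in Theorem 3.3.

1. Every interval-free pcc-tree for $K$ has at least $2^{cn}$ leaves.
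2. Every pcc-tree for $K$ of depth at most $cn/2$ has at least $2^{cn/2}$ leaves.
3. Even if subtrees may be shared, a representation of $K$ with depth $d$ and fan-out at most $k$ has $k\ge2^{cn/d-1}$.

*Proof.* The first two statements are immediate. For the third, unfold the representation into a tree of depth $d$ with at most $k^d$ leaves. □

These bounds are optimal up to the constant in the exponent. Vertex listing uses $(n+1)2^n$ leaves. With sharing and $d$ even, we can cut the chain into $d/2$ blocks and list the selections within each block, which takes fan-out $2^{\lceil 2n/d\rceil}$.

## 4. A COMPLEXITY MEASURE FOR POLYTOPES

Fix a chain with distinct products. We will assign a number $\omega(A)$ to every polytope $A\subseteq\mathbb R^n$. Informally, it measures how much of the chain's sequence of free choices is still present in $A$. Throughout, $\eta=10^{-5}$ and $m_0=1024$. We have not tried to optimize the constants.

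### 4.1. PROFILES AND WITNESSES

A *literal* is a pair $(t,b)$ with $1\le t\le n$ and $b\in\{0,1\}$. The literals of a word $S\in\{0,1\}^n$ are the pairs $(t,S_t)$. The polytope $K$ is defined by the nonnegativity of the affine functions
$$\varphi_{t,0}(r)=r_t-l_tr_{t-1},\qquad \varphi_{t,1}(r)=u_tr_{t-1}-r_t .$$

A *profile* is any real vector indexed by the literals. The profile of a polytope $A$ is $\gamma^A_{t,b}=\min_A\varphi_{t,b}$. We call $A$ *tight at $S$* if a single point of $A$ minimizes all $n$ functions $\varphi_{t,S_t}$ over $A$.

A profile $\gamma$ and a word $S$ define a *trajectory* by $r_0=1$ and
$$r_t=\begin{cases}l_tr_{t-1}+\gamma_{t,0}&\text{if }S_t=0,\\ u_tr_{t-1}-\gamma_{t,1}&\text{if }S_t=1.\end{cases}\tag{1}$$
The *gap* at step $t$ is the difference between the two possible values of $r_t$:
$$g_t(\gamma,S)=(u_t-l_t)\,r_{t-1}-\gamma_{t,0}-\gamma_{t,1}.\tag{2}$$
It depends on $S$ only through $S_1,\dots,S_{t-1}$. For fixed $S$ it is an affine function of $\gamma$, and involves only the first $t-1$ literals of $S$ and the two literals at position $t$.

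**Definition 4.1.** A *frame* $(\mathcal G,j)$ is a nonempty set $\mathcal G\subseteq\{0,1\}^n$ of words that agree in their first $j$ bits, which we call the *prefix*. Its *potential* is
$$\Phi(\mathcal G,j)=\log|\mathcal G|-(1-\eta)(n-j).$$
The frame is a *witness* for $A$ if, for all $S\in\mathcal G$, the polytope $A$ is tight at $S$ and $g_t(\gamma^A,S)\neq0$ for every $t>j$. We let $\omega(A)$ be the maximum of $0$ and the potentials of all witnesses for $A$.

Note that $\Phi(\mathcal G,j)\le\eta(n-j)$. A witness remains a witness when we pass to a nonempty subset or fix a longer prefix.

**Lemma 4.2.** We have $\omega(K)=\eta n$, and $\omega(A)=0$ when $A$ is a point.

*Proof.* For every $S$, the equations $\varphi_{t,S_t}=0$ define a point of $K$. Thus $K$ has profile $0$ and is tight at every word. Its gaps are positive, so $(\{0,1\}^n,0)$ is a witness.

If $A=\{z\}$, every trajectory of $\gamma^A$ equals $z$ and all gaps vanish. A witness must then have $j=n$, and its potential is $0$. □

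Call a frame *dense* if, for every word $w$ of length at most $n-j$, the fraction of $\mathcal G$ in which the prefix is followed by $w$ is at most $2^{-(1-\eta)|w|}$. Call it *nearly dense* if these fractions are at most $1.01\cdot2^{-(1-\eta)|w|}$.

Any frame can be made dense without lowering its potential. If $w$ violates the condition, append $w$ to the prefix and keep only the words that agree with it. This raises the potential and can happen only finitely often. The procedure is a prefix version of the density restoration used in communication complexity [7,14].

For a dense frame with $n-j\ge2$, the following statements are immediate from the definition.

* Each of the four values of $(S_{j+1},S_{j+2})$ occurs in a fraction between $0.249$ and $0.251$ of $\mathcal G$.
* Fixing the next bit, or the next two bits, to any values lowers the potential by less than $1$.
* Fixing the next bit leaves a nearly dense frame.

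### 4.2. RANDOM COMPOSITIONS OF AFFINE MAPS

The next lemma is the only place where distinct products are needed. It will show that a gap which is open now has a fair chance of staying open at all sufficiently late steps.

**Lemma 4.3.** For $t=1,\dots,N$ let $f_{t,0},f_{t,1}$ be invertible affine maps of $\mathbb R$. Assume that, on each interval of indices, different words give compositions with different slopes. Fix $z_0$ with $f_{1,0}(z_0)\ne f_{1,1}(z_0)$, and put $z_t=f_{t,S_t}(z_{t-1})$. Let $\mu$ be a distribution of $S\in\{0,1\}^N$ that gives each initial word $w$ probability at most $1.01\cdot2^{-(1-\eta)|w|}$. Then, for any real numbers $y_t$,
$$\mu\big(z_t=y_t\text{ for some }t\ge m_0\big)\le0.55 .$$

*Proof.* We may assume $N\ge m_0$. Two points determine a line, and the slope determines the word. Hence:

(∗) On any interval of indices, and for any finite sets $X,Y\subseteq\mathbb R$, at most $(|X||Y|)^2$ words map two or more points of $X$ into $Y$.

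Write $\Pr$ for the uniform distribution, and define the set of heavy values at time $m$ by
$$M_m=\{z:\Pr[z_m=z]\ge2^{-m/16}\}.$$
Thus $|M_m|\le2^{m/16}$. Let $m$ range over those of $m_0,2m_0,4m_0,\dots$ that are at most $N$. We bound the uniform probabilities of three kinds of events.

Let $E_m$ be the event that $z_m\notin M_m$ and $z_t=y_t$ for some $t\le N$ with $m\le t<2m$. Given $t$ and the bits $m+1,\dots,t$, the equation $z_t=y_t$ determines $z_m$. Therefore $\Pr[E_m]\le m2^{-m/16}$.

For $2m\le N$, let $F_m$ be the event that $z_m\notin M_m$ and $z_{2m}\in M_{2m}$. Put $X=\{z:\Pr[z_m=z]\ge2^{-3m/16}\}$, and condition on the word formed by bits $m+1,\dots,2m$. The preimage of $M_{2m}$ under this word has at most $2^{2m/16}$ points. Those outside $X$ have total probability at most $2^{-m/16}$. By (∗), for all but $2^{10m/16}$ of the $2^m$ words, at most one point of the preimage lies in $X$, and that point contributes at most $2^{-m/16}$ to $F_m$. Therefore $\Pr[F_m]\le3\cdot2^{-m/16}$.

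Let $Z$ be the event $z_{m_0}\in M_{m_0}$. Apply (∗) to the two possible values of $z_1$. For all but $4\cdot2^{m_0/8}$ choices of bits $2,\dots,m_0$, at most one value of $S_1$ leads to $Z$. Therefore $\Pr[Z]\le\frac12+8\cdot2^{-7m_0/8}$.

Now suppose that $z_t=y_t$ with $t\ge m_0$, and choose $m$ with $m\le t<2m$. Either $E_m$ occurs or $z_m$ is heavy. In the second case, halving $m$ repeatedly shows that either some $F_{m'}$ occurs or $Z$ occurs.

An event determined by the first $s$ bits has $\mu$-probability at most $1.01\cdot2^{\eta s}$ times its uniform probability. So the probability in the lemma is at most
$$1.01\cdot2^{\eta m_0}\Big(\tfrac12+8\cdot2^{-7m_0/8}\Big)+1.01\sum_m(m+3)\,2^{2\eta m-m/16}.$$
The first term is below $0.51$ and the second is below $0.01$. □

**Lemma 4.4.** Let $(\mathcal G,j)$ be nearly dense, with $j<n$. Suppose that a polytope $B$ is tight at a fraction at least $0.7$ of the words of $\mathcal G$, and that $g_{j+1}(\gamma^B,S)\ne0$ on $\mathcal G$. Then $\omega(B)\ge\Phi(\mathcal G,j)-3$.

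*Proof.* Apply Lemma 4.3 to the maps (1) for $\gamma^B$ at steps $j+1,\dots,n$, with $z_s=r_{j+s}$ and $S$ uniform on $\mathcal G$. By (2), the equation $g_{j+s+1}=0$ says that $z_s$ equals a certain constant $y_s$. Hence, for a fraction at least $0.15$ of $\mathcal G$, the polytope $B$ is tight and $g_t\ne0$ for all $t>j+m_0$.

Keep these words, and fix their next $\min(m_0,n-j)$ bits to the most frequent value. The result is a witness for $B$. The loss of potential is at most $\log(1/0.15)+\eta m_0<3$. □

## 5. THE MEASURE AND THE CC-OPERATOR

A cc-operator with $k$ branches can have exponentially many extreme weight vectors, so restricting a witness to one of them could cost about $k$ units of potential. The threshold of Fact 2 lets us pay only logarithmically.

**Lemma 5.1.** Let $A$ be a cc-combination of $A_1,\dots,A_k$, and let $\emptyset\ne H\subseteq\{1,\dots,k\}$. There is a polytope $B$, which is either one of $A_1,\dots,A_k$ or a cc-combination of the $A_i$ with $i\notin H$, such that
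$$\omega(B)\ge\omega(A)-\log(|H|+1)-4 .$$

*Proof.* We may assume that the right side is positive. Take a witness for $A$ of maximum potential. For each of its words $S$, choose a point $x(S)=\sum_i\lambda_i(S)x_i(S)$ of $A$ that minimizes all the $\varphi_{t,S_t}$. Call $i$ *active at $S$* if $\lambda_i(S)>0$. By Fact 2, $A_i$ is tight at $S$ whenever $i$ is active at $S$.

For each literal $\ell$, let $\theta_\ell$ be a threshold for $\varphi_\ell$ as in Fact 2. These numbers form a profile $\theta$. Write $\gamma^i=\gamma^{A_i}$ and $\delta^i=\gamma^i-\theta$. Fact 2 gives:

(∗∗) If $\delta^i_\ell\ne0$, then $\lambda_i(S)$ has the same value for all words $S$ of the witness that contain $\ell$.

Let $\tau_i(S)$ be the first $t$ with $\delta^i_{t,S_t}\neq0$, or $n+1$ if there is none. Let $p(S)$ maximize $\tau_i(S)$ among the indices in $H$ that are active at $S$, and put $p(S)=0$ if no such index exists. Restrict the witness to the most frequent value $p$ of $p(S)$, and make it dense. We obtain a dense witness $(\mathcal G,j)$ with
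$$\Phi(\mathcal G,j)\ge\omega(A)-\log(|H|+1)>4 .$$
In particular $n-j\ge2$. It remains to find $B$ with $\omega(B)\ge\Phi(\mathcal G,j)-4$. Call a literal *visible* if it belongs to the prefix or is one of the four literals at positions $j+1$ and $j+2$.

*Case 1: $p=0$, or $\delta^p$ is nonzero at a visible literal.* Fix the next two bits, in such a way that this literal lies in the new prefix when $p\neq0$. This costs less than $1$.

We claim that $\lambda_i(S)$ is now constant for every $i\in H$. If $p=0$, all these weights vanish. Otherwise, if $\delta^i$ is nonzero somewhere on the new prefix, the claim follows from (∗∗). If it is not, then $\tau_i(S)>j+2\ge\tau_p(S)$, so $i$ is never active.

Make the frame dense again and call it $(\mathcal G',j')$. Its potential exceeds $3$, so $n-j'\ge2$. Write $\lambda_i$ for the constant weights and put $\sigma=1-\sum_{i\in H}\lambda_i$. If $\sigma>0$, let $A'$ be the cc-combination of the $A_i$, $i\notin H$, with intervals $[\alpha_i/\sigma,\beta_i/\sigma]\cap[0,1]$. If $\sigma=0$, omit $A'$ in what follows.

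The set $\sum_{i\in H}\lambda_iA_i+\sigma A'$ lies in $A$ and contains $x(S)$ for every $S\in\mathcal G'$. So each summand of positive weight is tight throughout $\mathcal G'$, and
$$\gamma^A_\ell=\sum_{i\in H}\lambda_i\gamma^i_\ell+\sigma\gamma^{A'}_\ell$$
for every literal $\ell$ occurring in $\mathcal G'$. By density, these include all the literals involved in $g_{j'+1}$. This gap is affine in the profile and is nonzero for $\gamma^A$. It is therefore nonzero for some summand $B$ of positive weight. Lemma 4.4 applied to $B$ finishes this case.

*Case 2: $p\ne0$ and $\delta^p$ vanishes at all visible literals.* Here $A_p$ is tight throughout $\mathcal G$, and $\gamma^p$ and $\theta$ have the same gaps at steps $j+1$ and $j+2$. If $g_{j+1}(\theta,S)\ne0$, apply Lemma 4.4 to $A_p$. If $g_{j+2}(\theta,S)\neq0$ for one value of $S_{j+1}$, fix that bit and do the same. We may thus assume
$$g_{j+1}(\theta,S)=g_{j+2}(\theta,S)=0\qquad\text{for all }S\in\mathcal G.\tag{3}$$
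Then $\Gamma(\delta)=g_{j+1}(\theta+\delta,S)$ is a linear function of $\delta$, the same for all $S\in\mathcal G$. If $\delta$ vanishes on the prefix, then $\Gamma(\delta)=-\delta_{j+1,0}-\delta_{j+1,1}$.

For each literal $\ell$ put $\varepsilon^i_\ell=\lambda_i\delta^i_\ell$, where $\lambda$ is any optimal weight vector for $\varphi_\ell$. By Fact 2 the choice of $\lambda$ does not matter, and $\gamma^A=\theta+\sum_i\varepsilon^i$. Since $g_{j+1}(\gamma^A,S)\ne0$, some index $i$ has $\Gamma(\varepsilon^i)\neq0$. We show that $B=A_i$ works.

Suppose first that $\lambda_i(S)$ has a constant value $\kappa$ on $\mathcal G$. Every literal involved in $\Gamma$ occurs in $\mathcal G$, so $\Gamma(\varepsilon^i)=\kappa\Gamma(\delta^i)$. Thus $\kappa>0$ and $g_{j+1}(\gamma^i,S)\ne0$, and Lemma 4.4 applies.

Suppose now that $\lambda_i(S)$ is not constant. By (∗∗), $\delta^i$ vanishes on the prefix, and hence so does $\varepsilon^i$. There is then a bit $b$ with $\varepsilon^i_{j+1,b}\neq0$. So $\delta^i_{j+1,b}\ne0$, and $\lambda_i(S)$ equals a constant $\kappa>0$ whenever $S_{j+1}=b$. Two possibilities remain.

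* Both $\delta^i_{j+2,0}$ and $\delta^i_{j+2,1}$ vanish. For words with $S_{j+1}=b$, the trajectories of $\gamma^i$ and $\theta$ agree through step $j$ and differ by $\pm\delta^i_{j+1,b}$ at step $j+1$. By (2) and (3),
$$g_{j+2}(\gamma^i,S)=\pm(u_{j+2}-l_{j+2})\,\delta^i_{j+1,b}\ne0 .$$
Since $A_i$ is tight at all these words, we fix $S_{j+1}=b$ and apply Lemma 4.4.

* Some $\delta^i_{j+2,b'}$ is nonzero. By (∗∗), $\lambda_i(S)$ is constant on the words with $S_{j+2}=b'$. The pattern $(b,b')$ occurs, so this constant is $\kappa$. Hence $i$ is active on three of the four patterns, which form more than $0.7$ of $\mathcal G$. Moreover $\delta^i_{j+1,1-b}=0$, since otherwise (∗∗) and the pattern $(1-b,b')$ would make $\lambda_i(S)=\kappa$ on all of $\mathcal G$. Thus $g_{j+1}(\gamma^i,S)=-\delta^i_{j+1,b}\ne0$, and Lemma 4.4 applies to $(\mathcal G,j)$. □

**Theorem 5.2.** If $A$ is a cc-combination of $A_1,\dots,A_k$, listed in any order, then
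$$\omega(A)\le\max_i\big(\omega(A_i)+20\log(2i)\big).$$

*Proof.* Apply Lemma 5.1 in rounds $s=0,1,2,\dots$. In round $s$, let $H$ consist of the remaining indices below $2^{2^s}$. Stop if the lemma returns one of the $A_i$. Otherwise continue with the cc-combination it returns, from which the indices in $H$ have been removed.

Round $s$ costs at most $2^s+4\le5\cdot2^s$. If the process stops in round $s$ at $A_i$, the total cost is therefore below $10\cdot2^s$. For $s=0$ this is below $20\log(2i)$. For $s\ge1$ we have $i\ge2^{2^{s-1}}$, so $10\cdot2^s\le20\log i$. □

*Proof of Theorem 3.3.* By Fact 3 we may work in the coordinates $r$. Put $h(T)=D(T)+\log L(T)$. We prove that $\omega(T)\le120\,h(T)$ for every cc-tree, by induction on $\lfloor h(T)\rfloor$. With Lemma 4.2 this gives the theorem for $c=\eta/120$.

Let $L=L(T)$. If $L=1$, then $T$ is a point and $\omega(T)=0$. Otherwise, start at the root. As long as the current node is precise or vacuous and has a child with more than $L/2$ leaves, move to that child. Let $G$ be the subtree where we stop. It has more than $L/2$ leaves, so it is not a leaf.

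Fact 4 expresses $T$ through $G,U,V$ by at most two binary operators. Theorem 5.2 then gives
$$\omega(T)\le80+\max\{\omega(G),\omega(U),\omega(V)\}.$$
The trees $U$ and $V$ have fewer than $L/2$ leaves, so $h(U),h(V)\le h(T)-1$. If one of them attains the maximum, we are done by induction.

Otherwise, list the children $G_1,G_2,\dots$ of $G$ by decreasing number of leaves. By Theorem 5.2, some $i$ satisfies
$$\omega(T)\le100+20\log i+\omega(G_i).$$
Let $\Delta=h(T)-h(G_i)$. Since $L(G_i)\le L/i$, we have $\Delta\ge\log i$. Also $\Delta\ge1$, because either the root of $G$ is an interval node or $L(G_i)\le L/2$. By induction,
$$\omega(T)\le120\,\Delta+120\,h(G_i)=120\,h(T).\qquad\square$$

## 6. THE COST OF ELIMINATING INTERVALS

For a pcc-tree $T$, let $L_0(T)$ be the least number of leaves in an interval-free pcc-tree for the same polytope.

### 6.1. BINARY TREES

The hypothesis of distinct products reflects the actual source of the cost, as we now show. Let $T$ be a pcc-tree in which every internal node has two children. After tightening intervals and pruning, we may assume that each branch interval $[l,u]$ is the exact range of its weight and that $u>0$.

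**Definition 6.1.** The *ratio* of a branch is $u/l$ if $l>0$, and $1$ if $l=0$. A set of branches is *dissociated* if its subsets have pairwise different products of ratios. We write $\rho(T)$ for the largest size of a dissociated set lying on one root-to-leaf path.

**Theorem 6.2.** Let $T$ be a binary pcc-tree with $N\ge2$ leaves, and let $\rho=\rho(T)$. Then
$$\log L_0(T)=O\big((\rho+1)\log^2N\big).$$
If the leaves of $T$ carry distinct states, then every pcc-tree $T'$ for the same polytope has $D(T')+\log L(T')\ge c\rho$. In particular, $\log L_0(T)\ge c\rho$.

*Proof.* For the lower bound, take a path containing $\rho$ dissociated branches. Each of them has $0<l<u$. Since the states are distinct, the probability $m_v$ of reaching a node $v$ is a linear function of the distribution. For every other branch $(v,v')$ on the path, impose equality in the valid inequality $m_{v'}\le u\,m_v$. This defines a nonempty face.

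On this face, let $r_t$ be the probability of passing through the $t$th chosen branch, divided by the product of the upper endpoints of the unchosen branches above it. The map to $(r_1,\dots,r_\rho)$ takes the face onto the polytope of a chain with distinct products. Fact 3 and Theorem 3.3 give the bound.

For the upper bound, we first count the values that a selection can give to the product of the weights on a downward path. Choose a maximal dissociated set on the path. By maximality, every ratio on the path is a product of its ratios with exponents in $\{-1,0,1\}$. A nonzero product of weights equals the product of the upper endpoints divided by a product of ratios. Including zero, there are thus at most $M=(2N+1)^\rho+1$ values.

We use two kinds of *pieces*. The first is the polytope $K(v)$ of the subtree at $v$. For the second, let $w$ be a descendant of $v$ or $v$ itself, and consider the selections below $v$ that give $w$ weight $\pi$. Let $K(v,w,\pi)$ be the convex hull of their contributions from the leaves that are below $v$ but not below $w$. The *size* of a piece is the number of leaves involved.

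All points of a piece have the same total mass, namely $1$ or $1-\pi$. After normalizing and dropping terms of mass zero, a weighted sum of pieces is therefore a precise node. A convex hull of such sums of equal mass is a vacuous node. Let $F(s)$ be the least number such that every piece of size at most $s$ can be built in this way with at most $F(s)$ leaves. Then $F(1)=1$.

Suppose $K(v)$ has size $s\ge2$. Let $z$ be the deepest node of this subtree with more than $s/2$ leaves, and let $z',z''$ be its children. By Fact 1,
$$K(v)=\operatorname{conv}\bigcup_{\pi,\lambda}\big(K(v,z,\pi)+\pi\lambda K(z')+\pi(1-\lambda)K(z'')\big),$$
where $\lambda$ runs over the endpoints on the branch $(z,z')$. All pieces on the right have size at most $s/2$. So $6MF(\lfloor s/2\rfloor)$ leaves suffice.

Suppose $K(v,w,\pi)$ has size $s\ge2$. Choose a branch $(z,z')$ on the path from $v$ to $w$ such that the parts from $v$ to $z$ and from $z'$ to $w$ each have size at most $s/2$. Let $z''$ be the other child of $z$. Then
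$$K(v,w,\pi)=\operatorname{conv}\bigcup_{\pi_1\lambda\pi_2=\pi}\big(K(v,z,\pi_1)+\pi_1\lambda K(z',w,\pi_2)+\pi_1(1-\lambda)K(z'')\big).$$
There are at most $2M^2$ terms, and the previous paragraph handles $K(z'')$. Hence
$$F(s)\le2M^2(2+6M)F(\lfloor s/2\rfloor)\le16M^3F(\lfloor s/2\rfloor).$$
It follows that $L_0(T)\le(16M^3)^{\log N}$. □

The tree constructed here has depth $O(\log N)$. A dissociated set cannot repeat a ratio, so binary trees over a fixed finite set of intervals have bounded $\rho$. They can therefore be balanced and made interval-free with $N^{O(\log N)}$ leaves.

**Example 6.3.** Let the stopping probability at step $t=1,\dots,n$ lie in $[0,1/(t+1)]$. The products are no longer distinct when $n\ge3$. However, the steps with $t+1$ prime form a dissociated set, so $L_0=2^{\Omega(n/\log n)}$.

**Remark 6.4.** For generic real endpoints, part 1 of Corollary 3.4 has a short proof with a sharp exponent, by a dimension argument in the style of Shoup and Smolensky [16]. In an interval-free pcc-tree, give each node the *weight* obtained by multiplying the precise labels above it. By Fact 1, each coordinate of each vertex is a sum of leaf weights. If the $2^n$ endpoint products of a chain are linearly independent over $\mathbb Q$, this forces $L_0\ge2^n$. The argument gives nothing for rational endpoints.

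### 6.2. A SINGLE CC-OPERATOR

Even one interval node can be worth a superpolynomial factor if its fan-out is large. The next proof adapts the product decomposition used for monotone and multilinear formulas for symmetric polynomials [11,15]. To handle real weights we use the Littlewood–Offord theorem of Erdős [6]: a linear equation with $d\ge1$ nonzero coefficients holds for a fraction at most $\binom d{\lfloor d/2\rfloor}2^{-d}\le d^{-1/2}$ of all zero-one vectors.

**Theorem 6.5.** Let $T$ consist of one node with branches $[0,1/m]$ to $n=2m$ distinct states. Then $L_0(T)=n^{\Theta(\log n)}$.

*Proof.* The vertices are the vectors $\mathbf 1_S/m$ for sets $S$ of $m$ states. For the upper bound, split the states into two halves, choose at a vacuous node how many elements of $S$ lie in each, and recurse. Each of the $\lceil\log n\rceil$ rounds multiplies the number of leaves by at most $2(n+1)$.

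For the lower bound, take an interval-free tree for $T$. We can make it binary without adding leaves. Fix a selection producing each vertex. Say that $S$ *reaches* a node $v$ if its selection chooses the branch toward $v$ at every vacuous ancestor. In that case let $x_v(S)$ be the contribution to $\mathbf 1_S/m$ of the leaves below $v$. It vanishes outside $S$.

If $S$ and $S'$ both reach $v$, then replacing $x_v(S)$ by $x_v(S')$ gives another point of the polytope. Hence $x_v(S')\le x_v(S)$ in every coordinate belonging to $S$. Let $a_v$ be the coordinatewise maximum of $x_v(S')$ over all $S'$ reaching $v$. Then $x_v(S)$ is the restriction of $a_v$ to $S$. With weights as in Remark 6.4, this gives
$$\langle a_v,\mathbf 1_S\rangle=\text{weight of }v\qquad\text{for all }S\text{ reaching }v.\tag{4}$$
The supports of the vectors $a_v$ are nested along every path.

Assign a leaf to each $S$ by descending from the root. At a vacuous node follow the selection. At a precise node take the child whose contribution has the larger support. The support size falls from $m$ to $1$, and at each step at least half of it remains.

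For $q=0,\dots,Q=\lfloor\log_4m\rfloor$, let $v_q$ be the first node of the descent with support size at most $m/4^q$. That size exceeds $m/(2\cdot4^q)$. For $q\ge1$, it follows that $\operatorname{supp}a_{v_{q-1}}\setminus\operatorname{supp}a_{v_q}$ has at least $m/4^q$ elements.

Every set assigned to the same leaf satisfies (4) at $v_0,\dots,v_{Q-1}$. Expose the coordinates of a uniformly random set from the smallest support outward, and apply the theorem of Erdős to each equation in turn. The leaf is assigned to at most $2^n\prod_{q=1}^Q(m/4^q)^{-1/2}$ sets. There are $\binom nm\ge2^n/(n+1)$ sets to assign, so the number of leaves is at least
$$\frac1{n+1}\prod_{q=1}^Q\Big(\frac m{4^q}\Big)^{1/2}=2^{\frac18\log^2n-O(\log n)}.\qquad\square$$

## 7. COMPARISON WITH OTHER LOWER BOUNDS

The upper expectation of an interval-free tree is a formula built from maxima, sums and nonnegative scalar multiples. Models of this kind have been studied in circuit complexity and in the theory of input-convex neural networks.

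Hertrich and Loho [9] bound the size of such networks from below by extension complexity. Hertrich and Stargalla [10] go beyond that bound, and prove exponential lower bounds for circuits with real scalars that optimize over bipartite perfect matchings or directed spanning trees. Neither approach can give Corollary 3.4. The chain polytope has only $2n$ facets. Its upper expectation $V_1$ for a utility vector $y$ is computed by the linear-size circuit
$$V_{n+1}=y_{n+1},\qquad V_t=\max_{\lambda\in\{l_t,u_t\}}\big((1-\lambda)y_t+\lambda V_{t+1}\big).$$

Hrubeš and Yehudayoff [12] have a method specific to formulas, which counts the vertices of a planar projection. It also gives only a linear bound here. When $y$ moves along a line, $V_{t+1}-y_t$ is a convex function of the parameter. Each step of the recursion therefore adds at most two breakpoints, and every planar projection of the chain has $O(n)$ vertices.

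The depth bounds of Valerdi [17] and of Bakaev et al. [1] concern models in which a convex hull has only two arguments, and they hold regardless of size. For pcc-trees depth two always suffices, so a depth bound has to involve size, as Theorem 3.3 does.

Our proof combines Brent's step and density restoration with two further ingredients. Lemma 4.3 turns multiplicative independence into anti-concentration that survives arbitrary additive shifts. Its use of lines through a grid is an elementary relative of Elekes's approach to sum-product estimates [5]. Lemma 5.1 uses the knapsack threshold to control interval nodes of any fan-out.

All the lower bounds above concern exact representation, and we make no claim about approximation. Two questions remain open here: whether the factor $\log^2N$ in Theorem 6.2 can be reduced, and how the cost of eliminating intervals depends on a permitted error in total variation.

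## References

[1] E. Bakaev, F. Brunck, C. Hertrich, D. Reichman, and A. Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169.

[2] R. P. Brent. The parallel evaluation of general arithmetic expressions. *Journal of the ACM*, 21(2):201–206, 1974.

[3] K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný, and Đ. Žikelić. Solving long-run average reward robust MDPs via stochastic games. In *Proceedings of IJCAI*, 2024. arXiv:2312.13912.

[4] G. de Cooman and F. Hermans. Imprecise probability trees: Bridging two theories of imprecise probability. *Artificial Intelligence*, 172(11):1400–1427, 2008.

[5] G. Elekes. On the number of sums and products. *Acta Arithmetica*, 81(4):365–367, 1997.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51:898–902, 1945.

[7] M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45(5):1835–1869, 2016.

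[8] V. Ha, A. Doan, V. Vu, and P. Haddawy. Geometric foundations for interval-based probabilities. *Annals of Mathematics and Artificial Intelligence*, 24:1–21, 1998.

[9] C. Hertrich and G. Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[10] C. Hertrich and M. Stargalla. Tropical circuits with scalar multiplication gates. In *Proceedings of SODA*, 2027. arXiv:2607.11540.

[11] P. Hrubeš and A. Yehudayoff. Homogeneous formulas and symmetric polynomials. *Computational Complexity*, 20(3):559–578, 2011.

[12] P. Hrubeš and A. Yehudayoff. Shadows of Newton polytopes. *Israel Journal of Mathematics*, 256:311–343, 2023.

[13] J. Liell-Cock and S. Staton. Compositional imprecise probability. arXiv:2405.09391.

[14] R. Raz and P. McKenzie. Separation of the monotone NC hierarchy. *Combinatorica*, 19(3):403–435, 1999.

[15] E. Shamir and M. Snir. On the depth complexity of formulas. *Mathematical Systems Theory*, 13:301–322, 1980.

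[16] V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity*, 6(4):301–311, 1997.

[17] J. L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315.
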